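# Recyclage des valeurs rejetées : une preuve courte dans le cas centré et un contre-exemple

Claude

*Autonomous unpublished manuscript*

Statistiques/*Statistics*

**Résumé** – Selon Casella et Robert (1995), une repondération des valeurs acceptées et rejetées n'augmente jamais la variance de l'estimateur d'acceptation-rejet. Cet énoncé est faux pour une fonction quelconque. Une identité obtenue en quelques lignes le démontre pour les fonctions centrées et décide de sa validité pour toute fonction de carré intégrable. Un autre choix de poids, de coût linéaire, assure la domination pour toutes ces fonctions.

## Recycling rejected values: a short proof in the centred case and a counterexample

**Abstract** – *Casella and Robert (1995) state that a reweighting of the accepted and rejected values never increases the variance of the accept-reject estimator. For arbitrary integrands this statement is false, so it has no proof at full strength. An identity derived in a few lines proves it for centred integrands, the case that the original argument covers, and decides its validity for every square-integrable integrand. A different choice of weights, also of linear cost, achieves domination for all square-integrable integrands.*

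**Version française abrégée.** — On cherche à évaluer $I=\int hf$, où $h\in L^2(f)$. L'algorithme d'acceptation-rejet fournit $n$ valeurs acceptées $x_i$ et $t$ valeurs rejetées $y_j$. Sachant $t$, ce sont deux échantillons indépendants, de densités $f$ et $r$. En posant $k=n-1$ et $b=kf/(kf+tr)$, l'estimateur de [1] s'écrit

$$\delta^{IAR}=\frac1n\Big(h(x_n)+\sum_{i=1}^{k}(bh)(x_i)+\sum_{j=1}^{t}(bh)(y_j)\Big).$$

Sa variance conditionnelle se calcule donc terme à terme, sans aucune covariance. La relation $b\,(kf+tr)=kf$ montre alors qu'elle ne dépasse pas celle de la moyenne empirique lorsque $I=0$ (Proposition 2.1).

On ne peut pas se ramener à ce cas par translation, car la somme des poids est aléatoire. Hors de cas dégénérés, la fonction $h\equiv1$ contredit l'énoncé de [1] (Proposition 2.2). En revanche, la moyenne prise sur des échanges aléatoires entre valeurs acceptées et rejetées donne un estimateur sans biais, qui domine la moyenne empirique pour toute perte convexe (Proposition 2.3).

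**1. The Accepted and Rejected Samples.–** Let $f$ and $g$ be probability densities with $f\le Mg$ and $M>1$. Put $\rho=1/M$ and $\omega=\rho f/g$, with $\omega=0$ where $g=0$. Independent pairs $(z_i,u_i)$ are drawn from $g\otimes\mathcal U([0,1])$, and $z_i$ is accepted when $u_i\le\omega(z_i)$. Sampling stops at the $n$-th acceptance. In order of appearance, the accepted values are $x_1,\dots,x_n$ and the rejected values are $y_1,\dots,y_t$. Define the density

$$r=\frac{g-\rho f}{1-\rho}=\frac{g\,(1-\omega)}{1-\rho}.$$

The only distributional fact needed is the following standard one.

**Lemma 1.1.** – *Given $t$, the variables $x_1,\dots,x_n,y_1,\dots,y_t$ are independent. Each $x_i$ has density $f$ and each $y_j$ has density $r$.*

**Proof.** – Fix the positions of the $t$ rejections. This imposes one separate condition on each of the first $n+t$ pairs $(z_i,u_i)$, so these pairs remain independent. An accepted value has density proportional to $g\omega$, hence equal to $f$. A rejected value has density proportional to $g(1-\omega)$, hence equal to $r$. The resulting law of the two samples does not depend on the positions fixed. ∎

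From now on, expectations and variances of estimators are conditional on $t$, and terms with a factor $t$ are omitted when $t=0$.

**2. Comparison with the Accept–Reject Estimator.–** Write $I=\mathbb E_f[h]$, $k=n-1$ and $b=kf/(kf+tr)$, with $0/0=0$. Then

$$0\le b\le1,\qquad b\,(kf+tr)=kf. \tag{2.1}$$

The usual estimator of $I$ and the recycling estimator of [1, eq. (1.3)] are

$$\delta^{AR}=\frac1n\sum_{i=1}^n h(x_i),\qquad \delta^{IAR}=\frac{h(x_n)+S}{n},\qquad\text{where}\quad S=\sum_{i=1}^{k}(bh)(x_i)+\sum_{j=1}^{t}(bh)(y_j).$$

Proposition 2.1 of [1] asserts that, for every $h$,

$$\operatorname{var}(\delta^{IAR})\le\operatorname{var}(\delta^{AR}). \tag{2.2}$$

**This assertion is false.** On $[0,1]$, take $f(x)=2x$, $g=1$, $M=2$, $n=2$ and $t=1$, so that $r(x)=2(1-x)$ and $b(x)=x$. For $h\equiv1$ we get $\delta^{AR}=1$, whereas $\delta^{IAR}=(1+x_1+y_1)/2$ has variance $1/36$.

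The faulty step in [1] is the opening reduction to $I=0$. Adding a constant to $h$ leaves the variance of $\delta^{AR}$ unchanged, but it alters that of $\delta^{IAR}$, whose weights have a random sum. The remainder of that proof treats the centred case. It uses the joint density of two proposals and their two uniform variables, two covariance computations and a conditional Cauchy–Schwarz inequality. Lemma 1.1 and (2.1) replace all of these.

The ingredients of the shorter argument come from importance sampling. The sum $S$ is a balance-heuristic estimator in the sense of Veach and Guibas [9], or a stratified defensive mixture estimator in the sense of Hesterberg [6]. The centred case also follows by combining Lemma 1.1 with the defensive-mixture bound and the variance reduction due to stratification, both recalled in [5, §3.1]. The direct computation below uses neither result. Tan [8] treats accept-reject output by stratification and proves an asymptotic domination result for a likelihood estimator. Casella and Robert returned to recycling in [3], with asymptotic comparisons and rescaled estimators. No priority is claimed here for noticing that centring matters.

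We take $h\in L^2(f)$. For any other integrable $h$, the variance of $\delta^{AR}$ is infinite and (2.2) is trivial.

**Proposition 2.1.** – *For all $n\ge1$, $t\ge0$ and $h\in L^2(f)$, both estimators are unbiased and*

$$n^2\big\{\operatorname{var}(\delta^{AR})-\operatorname{var}(\delta^{IAR})\big\}=k\,\mathbb E_f[(1-b)h^2]+k\,\mathbb E_f[bh]^2+t\,\mathbb E_r[bh]^2-kI^2. \tag{2.3}$$

*In particular, (2.2) holds whenever $I=0$.*

**Proof.** – By Lemma 1.1, the terms of $S$ are independent of one another and of $x_n$. By (2.1),

$$\mathbb E[S]=\int bh\,(kf+tr)=kI,\qquad \int b^2h^2\,(kf+tr)=k\,\mathbb E_f[bh^2]<\infty.$$

The first equality gives unbiasedness. Adding the variances of the terms and using the second gives

$$n^2\operatorname{var}(\delta^{IAR})=\operatorname{var}_f(h)+k\,\mathbb E_f[bh^2]-k\,\mathbb E_f[bh]^2-t\,\mathbb E_r[bh]^2.$$

Subtracting this from $n^2\operatorname{var}(\delta^{AR})=\operatorname{var}_f(h)+k\,\mathbb E_f[h^2]-kI^2$ yields (2.3), in which the first three terms on the right are nonnegative. ∎

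Thus (2.2) holds for a given $h$ exactly when those three terms add up to at least $kI^2$. The two estimators coincide if $n=1$ or $t=0$. For all other $n$ and $t$, the failure seen above is the rule.

**Proposition 2.2.** – *Let $n\ge2$ and $t\ge1$. Inequality (2.2) holds for all $h\in L^2(f)$ if and only if $f=g$ a.e. or $fr=0$ a.e. Outside these two cases it fails for $h\equiv1$, and, for any $h\in L^2(f)$, it fails for $h+c$ once $|c|$ is large enough.*

**Proof.** – If $f=g$, then $r=f$ and $b=k/(k+t)$ on $\{f>0\}$. Hence $\operatorname{var}(S)=k^2\operatorname{var}_f(h)/(k+t)\le k\operatorname{var}_f(h)$, which gives (2.2). If $fr=0$, then $b(x_i)=1$ and $b(y_j)=0$ almost surely, so the estimators coincide.

Now exclude both cases. For $h\equiv1$, we have $\operatorname{var}(\delta^{AR})=0$ and

$$v:=\operatorname{var}(\delta^{IAR})=\frac{k\operatorname{var}_f(b)+t\operatorname{var}_r(b)}{n^2}.$$

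Suppose that $v=0$. Then $b$ is a.e. constant on $\{f>0\}$ and on $\{r>0\}$. These sets overlap in positive measure, so the two constants agree and lie in $(0,1)$. By (2.1), the densities $f$ and $r$ are proportional, hence equal. This gives $f=g$, a contradiction. Therefore $v>0$.

Finally, $\delta^{IAR}$ is linear in $h$. Its variance at $h+c$ is thus a quadratic polynomial in $c$ with leading coefficient $v$, while the variance of $\delta^{AR}$ does not depend on $c$. ∎

Domination for every $h$ at linear cost can still be obtained, provided the weights are changed. Let

$$m=\max(n,t),\qquad A=\sum_{i=1}^n\{1-\omega(x_i)\},\qquad B=\sum_{j=1}^t\omega(y_j),$$

and define

$$\delta^{SW}=\frac1n\left(\sum_{i=1}^n\Big[1-\frac Bm\{1-\omega(x_i)\}\Big]h(x_i)+\frac Am\sum_{j=1}^t\omega(y_j)\,h(y_j)\right).$$

The weights are nonnegative and sum to one. They are computed in $O(n+t)$ operations from the ratios $\omega$ already used by the algorithm.

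The proof below applies a random swap satisfying detailed balance, as in the Metropolis–Hastings method, and then averages over its outcome. Such averaging is the principle behind waste recycling [4] and behind the Rao–Blackwellised estimator of [2], which dominates $\delta^{AR}$ at quadratic cost. See [7] for further work on the latter.

**Proposition 2.3.** – *For all $n\ge1$, $t\ge0$ and $h\in L^1(f)$, the estimator $\delta^{SW}$ is unbiased, and $\mathbb E[\varphi(\delta^{SW})]\le\mathbb E[\varphi(\delta^{AR})]$ for every convex $\varphi:\mathbb R\to\mathbb R$. In particular, $\operatorname{var}(\delta^{SW})\le\operatorname{var}(\delta^{AR})$ for every $h\in L^2(f)$.*

**Proof.** – The estimators coincide if $t=0$, so let $t\ge1$. Independently of the sample, choose a uniformly random matching of size $\min(n,t)$ between $\{1,\dots,n\}$ and $\{1,\dots,t\}$. Each pair $(i,j)$ belongs to it with probability $\min(n,t)/(nt)=1/m$. Independently for each matched pair, exchange $x_i$ and $y_j$ with probability $p(x_i,y_j)$, where $p(x,y)=\{1-\omega(x)\}\,\omega(y)$.

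The function

$$f(x)r(y)p(x,y)=\frac{[g\omega(1-\omega)](x)\;[g\omega(1-\omega)](y)}{\rho(1-\rho)}$$

is symmetric in $x$ and $y$. After the move, a matched pair therefore has density

$$f(x)r(y)\{1-p(x,y)\}+f(y)r(x)p(y,x)=f(x)r(y).$$

The pairs are disjoint, so the joint law in Lemma 1.1 is preserved. Consequently the average $\delta'$ of $h$ over the new $x$-sample has the same law as $\delta^{AR}$. Moreover,

$$\mathbb E[\delta'\mid x_1,\dots,x_n,y_1,\dots,y_t]=\delta^{AR}+\frac1{nm}\sum_{i,j}p(x_i,y_j)\{h(y_j)-h(x_i)\}=\delta^{SW}. \tag{2.4}$$

Taking expectations gives unbiasedness, and Jensen's inequality gives the comparison. ∎

All three estimators have conditional mean $I$, so their unconditional variances are the averages over $t$ of the conditional ones. The domination of $\delta^{AR}$ by $\delta^{IAR}$ for centred $h$, its failure for $h\equiv1$, and the domination by $\delta^{SW}$ therefore persist without conditioning.

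**3. Size of the gain and of the loss.–** In the following example the three variances can be computed exactly. It also shows that the failure of (2.2) needs neither a constant integrand nor a small sample.

**Example 3.1.** – Take again $f(x)=2x$, $g=1$ and $M=2$ on $[0,1]$. Let $t=n-1\ge1$, so that $b(x)=\omega(x)=x$, and let $h(x)=x+c$, so that $I=c+2/3$. Then

$$n^2\operatorname{var}(\delta^{AR})=\frac n{18},\qquad n^2\operatorname{var}(\delta^{IAR})=\frac1{18}+(n-1)\Big\{\frac{(c+1)^2}{9}+\frac1{90}\Big\}.$$

Hence (2.2) holds if and only if $(c+1)^2\le2/5$. In particular, it fails for $h(x)=x$ at every $n\ge2$.

For $\delta^{SW}$, the summand in (2.4) is $\psi(x,y)=(1-x)\,y\,(y-x)$. Under $f\otimes r$ it has mean $0$ and variance $1/300$. Its conditional means given $x$ and given $y$ are $(1-x)(1-2x)/6$ and $y(2y-1)/6$, each with variance $1/1080$. Its covariance with $x$ is $-1/180$. Expanding the variance of (2.4) gives, for every $c$,

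$$n^2\operatorname{var}(\delta^{SW})=\frac n{18}-\frac t{90}+\frac tn\Big(\frac1{300}+\frac{n+t-2}{1080}\Big).$$

| Estimator | $h(x)$ | $n=2$ | $n=10$ | $n=100$ |
|---|---|---|---|---|
| $\delta^{IAR}$ | $x-2/3$ (centred) | 0.711 | 0.480 | 0.428 |
| $\delta^{IAR}$ | $x$ | 1.600 | 2.080 | 2.188 |
| $\delta^{IAR}$ | $x+1$ | 4.600 | 7.480 | 8.128 |
| $\delta^{SW}$ | $x+c$, any $c$ | 0.919 | 0.851 | 0.835 |

**Table 3.1.** – Variance divided by that of $\delta^{AR}$, given $t=n-1$ (exact values, rounded).

At $n=100$, the estimator $\delta^{IAR}$ removes about 57% of the variance for the centred integrand, but more than doubles it for $h(x)=x$. The gain from $\delta^{SW}$ is about 16%, whatever the constant $c$.

**Références bibliographiques**

[1] G. Casella and C.P. Robert, Recyclage dans les méthodes d'acceptation-rejet, Technical Report BU-1281-M, Biometrics Unit, Cornell University, 1995.

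[2] G. Casella and C.P. Robert, Rao-Blackwellisation of sampling schemes, *Biometrika*, 83, 1996, p. 81–94.

[3] G. Casella and C.P. Robert, Post-processing accept-reject samples: recycling and rescaling, *Journal of Computational and Graphical Statistics*, 7, 1998, p. 139–157.

[4] D. Frenkel, Speed-up of Monte Carlo simulations by sampling of rejected states, *Proceedings of the National Academy of Sciences*, 101, 2004, p. 17571–17575.

[5] H.Y. He and A.B. Owen, Optimal mixture weights in multiple importance sampling, arXiv:1411.3954, 2014.

[6] T. Hesterberg, Weighted average importance sampling and defensive mixture distributions, *Technometrics*, 37, 1995, p. 185–194.

[7] F. Perron, Beyond accept-reject sampling, *Biometrika*, 86, 1999, p. 803–813.

[8] Z. Tan, Monte Carlo integration with acceptance-rejection, *Journal of Computational and Graphical Statistics*, 15, 2006, p. 735–752.

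[9] E. Veach and L.J. Guibas, Optimally combining sampling techniques for Monte Carlo rendering, *Proceedings of SIGGRAPH '95*, 1995, p. 419–428.
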